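# When the Breakpoint Exponent Is Optimal: Algorithms and Conditional Lower Bounds for Choice-Based Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the choice-based pricing problem (CPP), $J$ prices are optimized against $M$ simulated customers. For fixed $J$, the Breakpoint Exact Algorithm (BEA) of Haering et al. solves the uncapacitated problem in time $O(M^J\log M)$. We ask whether the exponent $J$ is necessary in the worst case.

For the problem with capacities and a fixed order of service, we give an $O(M^J\log M)$ algorithm. For every $J\ge2$, its exponent is optimal unless satisfiability of CNF formulas of unrestricted width can be decided exponentially faster than by enumeration. Without capacities, the same assumption makes the exponent of the BEA optimal for two prices. For every $J\ge2$, that exponent is optimal among combinatorial algorithms under the combinatorial clique hypothesis. In contrast, fast matrix multiplication solves the uncapacitated problem with integer prices in $[0,W]$ in time $O(M^{0.943J+4}W^{O(\log J)})$.

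Finally, consider any random utility model that can be sampled and whose utilities decrease linearly in price. For $J\ge2$ and any $\delta>0$, we maximize its normalized uncapacitated expected revenue to within $\varepsilon$ in randomized time $O(\varepsilon^{-J-\delta})$. This exponent is optimal for mixed logit, in the same two conditional senses as for the BEA.

**Keywords:** discrete choice models, optimal pricing, capacity constraints, exact algorithms, fine-grained complexity

## 1 Introduction

An operator who sells several substitutable services has to price them jointly, since every price change moves customers between services. Discrete choice models describe this substitution, and the difficulty of the pricing problem depends on the model. For logit and nested logit demand, Li & Huh (2011) obtain concave reformulations. For finite mixtures of logit, Marandi & Lurkin (2020) and van de Geer & den Boer (2022) develop global methods. More recent work on logit-based models includes Pham & Mai (2026) and Zhu et al. (2026).

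Paneque et al. (2021) remove the dependence on a particular model by replacing its random terms with draws. The result is a deterministic problem with $J$ prices and $M$ simulated customers. Haering et al. (2023) solve its uncapacitated version with the BEA in time $O(J!\,M^J\log M)$. In their experiments, the BEA is the fastest method for one or two prices but does not terminate within the time limit for four. They name capacities as a next step, and Haering et al. (2024) extend the BEA to capacities allocated through an exogenous priority queue.

When each customer has one price coefficient for all products, the uncapacitated problem is the product line pricing problem of Dobson & Kalish (1988). Guruswami et al. (2005) show that it is APX-hard when $J$ is part of the input, and Hartline & Koltun (2005) give approximation schemes for fixed $J$. Neither result determines how the exact running time must grow with $M$. That question has been studied for the related problem of maximum halfspace discrepancy (Matheny & Phillips, 2021; Munteanu et al., 2026). Those lower bounds do not transfer directly, because a utility comparison involves at most two prices and a customer's weight is the price paid.

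To our knowledge, it has thus been open whether the exponent $J$ belongs to the pricing problem or only to the known algorithms. Table 1 summarizes our answers. All lower bounds are worst-case statements under hypotheses defined in Section 2. Their common source is a construction of customer populations whose revenue approximates a prescribed function.

**Table 1 – Results for fixed $J\ge2$ and any $\delta>0$**

| Problem | Time achieved | Time excluded | Hypothesis |
|---|---|---|---|
| Capacitated | $O(M^J\log M)$, Prop. 4.2 | $O(M^{J-\delta})$, Prop. 4.3 | CNF |
| Uncapacitated, $J=2$ | $O(M^2\log M)$, BEA | $O(M^{2-\delta})$, Prop. 5.1 | CNF |
| Uncapacitated, combinatorial algorithms | $O(M^J\log M)$, BEA | $O(M^{J-\delta})$, Prop. 5.2 | Combinatorial clique |
| Uncapacitated, integer prices in $[0,W]$, $J\ge3$ | $O(M^{0.943J+4}W^{O(\log J)})$, Prop. 6.3 | – | – |
| Uncapacitated expected revenue, error $\varepsilon$ | $O(\varepsilon^{-J-\delta})$, Prop. 7.1 | $O(\varepsilon^{-J+\delta})$ for $J=2$ or combinatorial algorithms, Prop. 7.2 | As in rows 2 and 3 |

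Section 2 defines the problems, and Section 3 develops the construction. Section 4 treats capacities, and Section 5 gives the lower bounds without them. Section 6 presents the algorithm with a smaller exponent. Section 7 turns to expected revenue, and Section 8 concludes.

## 2 Problem definition

A supplier prices products $1,\dots,J$ within a box $P=\prod_i[p_i^L,p_i^U]\subset\mathbb R_{\ge0}^J$. Alternative $0$ is the opt-out, with $p_0=0$. There are $R$ scenarios of $N$ customers each, giving $M=NR$ simulated customers. Customer $k$ has utilities

$$U_{0k}=c_{0k},\qquad U_{ik}(p_i)=c_{ik}+\beta_{ik}p_i,\quad\beta_{ik}<0\quad(i\ge1).$$

Customers rank the alternatives by the lexicographic order of $(U_{ik},p_i,i)$, so ties favor the more expensive one. A product is excluded from a choice set by giving it a sufficiently low $c_{ik}$.

In the *uncapacitated CPP*, each customer takes the top-ranked alternative. In the *capacitated CPP*, product $i$ starts every scenario with $Q_i\in\mathbb N\cup\{\infty\}$ units. The customers of a scenario arrive in a given order, and each takes the top-ranked alternative that is not sold out. The opt-out is always available.

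In both cases, $F(p)$ denotes the sum of all payments, and the task is to compute $\sup_PF$. With capacities the supremum need not be attained, since a tie resolved in favor of an expensive product can deprive a later customer of it.

Throughout, $J$ is fixed and constants in $O(\cdot)$ may depend on it. The notation $\tilde O$ also hides logarithmic factors. Upper bounds count arithmetic operations and comparisons. The hard instances have rational data of logarithmic bit length.

Several customary hardness assumptions were refuted in 2026. They include the 3SUM and APSP hypotheses (Alman & Vassilevska Williams, 2026) and the exponential time hypotheses for clauses of fixed width (see MIT Hardness Group et al., 2026). We use only the following two assumptions, both understood to cover randomized algorithms.

**CNF hypothesis** (Cygan et al., 2016). There is no $\delta>0$ such that satisfiability of formulas with $\nu$ variables and $m$ clauses of unrestricted width can be decided in time $2^{(1-\delta)\nu}m^{O(1)}$.

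This hypothesis remains open (MIT Hardness Group et al., 2026).

**Combinatorial clique hypothesis** (see Abboud et al., 2018). There are no $\kappa\ge3$ and $\delta>0$ such that a combinatorial algorithm detects $\kappa$-cliques in graphs on $q$ vertices in time $O(q^{\kappa-\delta})$.

"Combinatorial" is the usual informal term for algorithms that avoid fast matrix multiplication and similar algebraic methods. The BEA is such an algorithm. Our reduction from clique detection is a formal statement that does not depend on this term.

## 3 Properties of the revenue function

In Sections 3, 4.2 and 5, we use the box

$$P=\prod_{j=1}^J[2j,\,2j+1].$$

On this box, $1\le p_j-p_i\le2J+1$ whenever $0\le i<j$. Capacities are absent in the present section.

### 3.1 Threshold customers

A *type* is a triple $(i,j,\lambda)$ with $0\le i<j\le J$ and a rational $\lambda\in[1/2,2]$. Its *score* is $s=p_j-\lambda p_i$.

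A *threshold customer* of this type has $U_j=\tau-p_j$ and $U_i=-\lambda p_i$. All other utilities are lower than these by at least $1$ throughout $P$, and all other price coefficients equal $-1$. The customer chooses $j$ if $s\le\tau$, and $i$ otherwise.

We call a function *$L$-regular* if it is $L$-Lipschitz and bounded by $L$ in absolute value on the relevant range. All functions used below can be evaluated to the required precision in polylogarithmic time, after preprocessing that fits within the stated bounds.

**Proposition 3.1.** *Fix a type and an integer $L\ge1$. Let $G$ be a nonnegative, nonincreasing, $L$-regular function of the score. In time $\tilde O(L)$, one can construct $L$ threshold customers of whom $G(s)+O(1)$ choose $j$, at every $p\in P$. Their revenue is*

$$Lp_i+(p_j-p_i)G(s)+O(1).\tag{1}$$

*The same expression gives their expected revenue if all utilities are multiplied by $L$ and independent standard Gumbel errors are added.*

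*Proof.* Enlarge the range of $s$ by $1$ on each side, and extend $G$ by constants. Let $s_0<\dots<s_T$ be consecutive multiples of $1/L$, with $T=O(L)$, such that $(s_0,s_T]$ contains the enlarged range.

Round the values $G(s_a)$, clip them to $[0,L]$ and take running minima. This gives integers

$$L=y_0\ge y_1\ge\dots\ge y_T\ge y_{T+1}=0$$

with $|y_a-G(s_a)|\le1$ for $1\le a\le T$. Give $y_a-y_{a+1}$ customers the threshold $s_a$. For $s\in(s_{a-1},s_a]$, exactly $y_a$ customers choose $j$, and $|y_a-G(s)|\le2$.

With Gumbel errors, a customer prefers $j$ to $i$ when $s+Z/L\le\tau$, where $Z$ is standard logistic. By linearity of expectation, we may use the same $Z$ for all customers. The count then differs from $G(s)$ by at most $2+|Z|$ if $|Z|\le L$, and by at most $L<|Z|$ otherwise. Its expectation is therefore $G(s)+O(1)$. The expected number of customers choosing any other alternative is at most $LJe^{-L}=O(1)$. □

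### 3.2 Prescribing the revenue

Formula (1) only permits monotone functions $G$. We remove this restriction by adding a linear function and cancelling its effect with further customers.

**Proposition 3.2.** *For $e=1,\dots,m$, let $(i_e,j_e,\lambda_e)$ be a type with score $s_e$, and let $g_e$ be $L$-regular. Let $\Pi$ be a polynomial of degree at most two with coefficients $O(mL)$. In time $\tilde O(mL)$, one can construct $O(mL)$ threshold customers and a number $K$ such that*

$$F(p)=K+\Pi(p)-\sum_{e=1}^m(p_{j_e}-p_{i_e})\,g_e(s_e)+O(m)\qquad\forall p\in P.$$

*The constant in the error term depends only on $J$. If every $\lambda_e=1$, all price coefficients equal $-1$.*

*Proof.* The function $G_e(s)=L(2J+2-s)-g_e(s)$ is nonnegative, nonincreasing and $O(L)$-regular. Apply Proposition 3.1 to each $G_e$. The resulting revenue is

$$\Pi_1(p)-\sum_e(p_{j_e}-p_{i_e})g_e(s_e)+O(m),$$

where $\Pi_1$ has degree at most two and coefficients $O(mL)$.

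It remains to generate $\Pi-\Pi_1$. Since $2p_ip_j=p_i^2+p_j^2-(p_j-p_i)^2$, we can write

$$\Pi-\Pi_1=\sum_{0\le i<j\le J}\pi_{ij}(p_j-p_i)$$

with univariate quadratics $\pi_{ij}$ whose coefficients are $O(mL)$.

For a sufficiently large $K_{ij}=O(mL)$, the function $G(s)=(K_{ij}+\pi_{ij}(s))/s$ is nonnegative, nonincreasing and $O(mL)$-regular on $[1,2J+1]$. By (1), some $L_{ij}=O(mL)$ customers of type $(i,j,1)$ generate

$$L_{ij}p_i+K_{ij}+\pi_{ij}(p_j-p_i)+O(1).$$

Treat the pairs with $i\ge1$ first, and subtract each unwanted term $L_{ij}p_i$ from $\pi_{0i}$. Then treat the pairs with $i=0$, for which the unwanted term vanishes. □

### 3.3 Restriction to discrete codes

For an integer $n\ge1$, introduce coordinates $x_j=n(p_j-2j)\in[0,n]$. Let $X=\prod_jX_j$, where each $X_j\subseteq\{0,\dots,n\}$ is nonempty. Consider

$$E(x)=\sum_{e=1}^m(p_{j_e}-p_{i_e})\,\chi_e(x_{j_e}-\lambda_ex_{i_e}),\tag{2}$$

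where each $(i_e,j_e,\lambda_e)$ is a type with $i_e\ge1$, and each $\chi_e$ is $\Lambda$-regular for some $\Lambda\ge1$.

**Proposition 3.3.** *In time $\tilde O(m^3\Lambda n)$, one can construct an uncapacitated instance with $M=O(m^3\Lambda n)$, and numbers $K$ and $A\ge1$, such that*

$$\Big|\frac{K-\max_PF}{A}-\min_XE\Big|\le\frac1{10}.$$

*The same holds with $F$ the expected revenue of $M$ logit customers.*

*Proof.* The function $E$ is $H$-Lipschitz in the $\ell_1$ norm, with $H=(4J+3)m\Lambda$. Apply Proposition 3.2 with $\Pi=0$ to the functions $A\chi_e$ and to $J$ further functions $AH\operatorname{dist}(x_j,X_j)$ of types $(0,j,1)$. All are $O(AHn)$-regular in their scores. We obtain

$$F=K-A\Big(E(x)+H\sum_jp_j\operatorname{dist}(x_j,X_j)\Big)+O(m).$$

The error bound does not depend on $A$, so some $A=O(m)$ makes it at most $A/10$.

Since $p_j\ge1$, the expression in parentheses is at least $E(\bar x)$, where $\bar x$ is a nearest point of $X$. On $X$, it equals $E$. Its minimum is therefore $\min_XE$.

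Both this proof and that of Proposition 3.2 use the customers only through (1), so they also apply to logit customers. □

## 4 Pricing with capacities

### 4.1 Line sweep algorithm (LSA)

Let $\mathcal H$ consist of the $O(M)$ affine functions $U_{ik}-U_{jk}$ and $p_i-p_j$ for $0\le i<j\le J$, together with $p_i-p_i^L$ and $p_i-p_i^U$. A *face* is a maximal set on which every function of $\mathcal H$ has constant sign. Faces are relatively open polyhedra, and $P$ is a union of faces.

All rankings are constant on a face $\sigma$, and hence so is the vector $D(\sigma)$ of total sales. It follows that

$$\sup_PF=\max\{\langle D(\sigma),v\rangle:\ \sigma\subseteq P,\ v\text{ a vertex of }\bar\sigma\}.\tag{3}$$

The LSA reaches all these pairs $(\sigma,v)$ by sweeping the lines

$$\{p:\ \ell_a(p)=s_a\eta^a,\ a=1,\dots,J-1\}.\tag{4}$$

Here $\ell_1,\dots,\ell_{J-1}\in\mathcal H$ have independent gradients, and $s_a\in\{-1,0,1\}$. The number $\eta>0$ is arbitrarily small and is treated symbolically, as in Edelsbrunner & Mücke (1990).

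**Algorithm 1: Line sweep algorithm**

```
for each line (4) do
    sort its crossings with the hyperplanes of H
    for each crossing point and each open interval, in order, do
        update the affected rankings and the sales vector D
        if the piece lies in P then
            record <D, v> for the limit v of each endpoint as η → 0
return the largest recorded value
```

**Proposition 4.1.** *Let $\sigma\subseteq P$ be a face and $v$ a vertex of $\bar\sigma$. For all small $\eta$, one of the lines (4) meets $\sigma$ in a point or an open interval with an endpoint tending to $v$.*

*Proof.* Let $d=\dim\sigma$. If $d=0$, take $J-1$ independent functions vanishing at $v$, with all signs zero.

Otherwise, choose closed faces $v\in\sigma_1\subset\dots\subset\sigma_d=\bar\sigma$ of the polytope $\bar\sigma$, with $\dim\sigma_a=a$. For $a<d$, let $z_a$ lie in the relative interior of $\sigma_{a+1}$. Choose $\ell_a\in\mathcal H$ vanishing on $\sigma_a$ but not at $z_a$, and let $s_a$ be the sign of $\ell_a(z_a)$. Let $\ell_d,\dots,\ell_{J-1}$ define the affine hull of $\sigma$, with signs zero. By construction, the gradients are independent.

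Fix $z$ in the relative interior of $\sigma_1$, and put $p=z+\sum_{a<d}\theta_a(z_a-z)$. For $b<d$,

$$\ell_b(p)=\sum_{a\ge b}\theta_a\ell_b(z_a).$$

Back substitution shows that $p$ satisfies (4) for values $\theta_b=\eta^b/|\ell_b(z_b)|+O(\eta^{b+1})$. These are positive and small, so $p\in\sigma$, and $p\to z$ as $\eta\to0$.

The line therefore meets $\sigma$ in an interval. For small $\eta$, its endpoints are polynomials in $\eta$. Their limits lie in $\bar\sigma\cap\operatorname{aff}\sigma_1=\sigma_1$, and the limiting segment contains every choice of $z$. Hence it equals $\sigma_1$, which has $v$ as an endpoint. □

**Proposition 4.2.** *The LSA solves the capacitated CPP in time $O(M^J\log M)$ and memory $O(M)$.*

*Proof.* Every recorded value is a limit of feasible revenues. By (3) and Proposition 4.1, one of them is the supremum.

There are $O(M^{J-1})$ lines. On each, the crossing positions are polynomials in $\eta$ of degree less than $J$. They can be sorted lexicographically in time $O(M\log M)$. A customer's ranking depends on $O(1)$ functions of $\mathcal H$, so a sweep makes $O(M)$ ranking updates.

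For every scenario, every set $S$ of products and every $i\in S$, maintain a balanced tree over the arrival order. It counts the customers whose first choice in $S\cup\{0\}$ is $i$. Updating a ranking takes time $O(\log M)$.

To recompute the sales of the affected scenario, start with the set $S$ of products in stock. For each $i\in S$, search for the arrival at which $i$ would sell out if $S$ remained available. Advance to the earliest such arrival, add the intervening sales and remove the sold-out product. If nothing sells out, advance to the end. There are at most $J+1$ phases, each taking time $O(\log M)$. A sweep therefore costs $O(M\log M)$. □

### 4.2 A matching lower bound

The remaining stock of a product can depend on all $J$ prices at once. In the following reduction, early customers store a sum in this stock, and later customers convert that sum into revenue.

**Proposition 4.3.** *Let $J\ge2$ and $\delta>0$. Under the CNF hypothesis, the capacitated CPP cannot be solved in time $O(M^{J-\delta})$. This holds even if only one product is capacitated and all price coefficients equal $-1$. It also holds for integer prices in $[0,W]$ with $W=O(M)$.*

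*Proof.* Assume $\delta<1$, and take a formula with $\nu$ variables and $m$ clauses. As in Williams (2005), split the variables into $J$ groups. After padding, the assignments of each group are numbered $0,\dots,n$, where $n=2^{\lceil\nu/J\rceil}-1$.

Set $h_{je}(x)=1$ if assignment $x$ of group $j$ satisfies clause $e$, and $h_{je}(x)=0$ otherwise. Extend $h_{je}$ by linear interpolation, and by constants outside $[0,n]$.

In this proof we use the coordinates

$$x_1=2n\big(\tfrac52-p_1\big),\qquad x_j=2n(p_j-p_1-2j+2)\quad(j\ge2).$$

On $P$ we have $|x_j|\le2n$, and every $x\in[0,n]^J$ is attained. Let $A$ be a positive integer to be chosen later. Put $\Gamma=J+1$ and $L=6A\Gamma n$, and give product $1$ the capacity $Q=JL$. For each clause $e$ and each sign $\pm$, we build a scenario in two stages.

*Storing the sum.* Define

$$Y_j=A\big(\Gamma(x_j+3n)\pm h_{je}(x_j)\big),\qquad Y=\sum_jY_j.$$

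Each $Y_j$ is nonnegative and nondecreasing in $x_j$. It is $L$-regular as a function of $p_1$ if $j=1$, and of $p_j-p_1$ otherwise. Apply Proposition 3.1 to $Y_1$ with type $(0,1,1)$, and to $L-Y_j$ with type $(1,j,1)$ for $j\ge2$.

These $Q$ customers arrive first. All obtain their first choice, and they buy $y=Y+O(1)$ units of product $1$.

*Reading the sum.* Define

$$\phi(z)=\max\{0,\,1-\operatorname{dist}(z,\Gamma\mathbb Z)\},\qquad\psi(y)=\frac y2-\frac A2\,\phi(y/A).$$

The function $\psi$ is nondecreasing and $1$-Lipschitz. Hence $b_a=\lfloor\psi(a)\rfloor-\lfloor\psi(a-1)\rfloor$ belongs to $\{0,1\}$.

Add $Q$ customers who rank product $1$ first throughout $P$. The $a$-th from the end has product $2$ as second choice if $b_a=1$, and the opt-out otherwise. Exactly the last $y$ of them find product $1$ sold out. They buy $\psi(y)+A/2+O(1)$ units of product $2$. The revenue of the scenario is thus

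$$Qp_1+\sum_{j\ge2}(L-Y_j)p_j+\frac{p_2}2(Y+A)-\frac{Ap_2}2\,\phi(Y/A)+O(1).$$

*Adding the scenarios.* Outside the term containing $\phi$, the functions $h_{je}$ cancel between the two signs. The $2m$ scenarios together generate

$$\Pi_0(p)-\frac{Ap_2}2\,\Phi(x)+O(m),$$

where $\Pi_0$ is quadratic with coefficients $O(Amn)$, and

$$\Phi(x)=\sum_{e=1}^m\sum_\pm\phi\Big(\Gamma\sum_jx_j\pm\sum_jh_{je}(x_j)\Big).$$

For $x\in\{0,\dots,n\}^J$, the sum $\sum_jh_{je}(x_j)$ lies in $\{0,\dots,J\}$. It is divisible by $\Gamma$ exactly when clause $e$ is falsified. At these points, $\Phi$ is therefore twice the number of falsified clauses. Moreover, $\Phi$ is nonnegative and $H$-Lipschitz in the $\ell_1$ norm, with $H=2m(\Gamma+1)$.

*Removing the remaining terms.* Apply Proposition 3.2 with the polynomial $-\Pi_0$ and the $J$ functions $AH\operatorname{dist}(x_j,\{0,\dots,n\})$. Their types are $(0,1,1)$ for $j=1$ and $(1,j,1)$ for $j\ge2$.

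This gives $O(Amn)$ customers. Distribute them over $O(m)$ new scenarios with at most $Q$ customers each, so that the capacity has no effect on them. Pad every scenario to $N=2Q$ with customers who always opt out. The total revenue is now

$$F=K-A\Big(\frac{p_2}2\Phi(x)+H\sum_jw_j\operatorname{dist}(x_j,\{0,\dots,n\})\Big)+O(m),$$

where $w_1=p_1$ and $w_j=p_j-p_1$ for $j\ge2$. Choose $A=O(m)$ so that the error is at most $A/2$.

If the formula is satisfiable, the expression in parentheses vanishes at a satisfying assignment, so $\sup F\ge K-A/2$. Otherwise, let $\bar x$ be a point of $\{0,\dots,n\}^J$ nearest to $x$. Since $p_2/2\ge1$ and $w_j\ge1$, the expression is at least $\Phi(\bar x)\ge2$. In this case $\sup F\le K-3A/2$.

The instance has $M=O(m^2n)$. An $O(M^{J-\delta})$ algorithm would decide satisfiability in time $2^{(1-\delta/J)\nu}m^{O(1)}$.

Finally, assignments correspond to prices that are multiples of $1/(2n)$. Taking this as the currency unit proves the claim about integer prices. □

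Under the CNF hypothesis, Propositions 4.2 and 4.3 show that the exponent of the capacitated CPP is exactly $J$, for every $J\ge2$.

## 5 Lower bounds without capacities

Without a shared stock, we use differences between price coefficients to encode the constraints. Coefficients in $[-2,-1/2]$ suffice for both reductions in this section.

### 5.1 Two prices

We approximate the number of falsified clauses by a short trigonometric sum, whose terms have the form required in (2). The proof uses the width reduction of Schuler (2005) and the series truncation by which Sherstov (2013) makes polynomials robust to noise.

**Proposition 5.1.** *Under the CNF hypothesis, the uncapacitated CPP with two prices cannot be solved in time $O(M^{2-\delta})$ for any $\delta>0$.*

*Proof.* Assume $\delta<1$ and fix an integer $b\ge8/\delta$. Constants in this proof may depend on $b$. Take a formula with $\nu$ variables and $m\ge2$ clauses, none of which repeats a variable.

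*Width.* Put $w=b\lceil\log_2(m+1)\rceil$. While some clause has more than $w$ literals, branch: either shorten it to its first $w$ literals, or set these literals to false. A branch contains at most $m$ steps of the first kind and $g=\lfloor\nu/w\rfloor$ of the second. The number of resulting formulas is at most

$$\binom{m+g}{g}\le(m+1)^g\le2^{\nu/b}.$$

The original formula is satisfiable exactly when one of them is. Fix one of these formulas. It has at most $m$ clauses, each of width at most $w$.

*Codes.* Put $B=2^{b+1}$, $t=\lceil\nu/(2b)\rceil$ and $n=B^t$. Let

$$X_1=X_2=\Big\{\sum_{a=0}^{t-1}\xi_aB^a:\ \xi_a\in\{0,\dots,2^b-1\}\Big\}.$$

The bits of the digits of $x_1$ and $x_2$ represent the variables.

For $x_j\in X_j$, the fractional part of $x_j/B^{a+1}$ lies in $[\xi_a/B,(\xi_a+1/2)/B]$. These arcs are disjoint for different digit values. By the Weierstrass approximation theorem, each literal has a trigonometric polynomial $T$ with rational coefficients such that $u=T(x_j/B^{a+1})$ is within $1/20$ of $1$ when the literal is false, and within $1/20$ of $0$ when it is true. All these polynomials come from a finite list depending only on $b$.

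*Clauses.* Define

$$S_0(u)=u,\qquad S_d(u)=\big(u-\tfrac12\big)\binom{2d}{d}(u-u^2)^d\quad(d\ge1).$$

For the values of $u$ above, $|u-u^2|\le1/16$, and hence $|S_d(u)|\le2\cdot4^{-d}$. The identity $\sum_d\binom{2d}dz^d=(1-4z)^{-1/2}$ gives

$$\sum_{d\ge0}S_d(u)=\frac12+\frac{u-1/2}{|2u-1|}.$$

This is exactly the indicator that the literal is false.

Multiply these series over the literals of a clause. Keep the terms whose indices $d$ sum to at most $D=2w+\lceil\log_2(20m)\rceil$. The omitted terms have total absolute value at most

$$2^w\,2^{-D}\Big(\sum_{d\ge0}2^{-d}\Big)^w=2^{2w-D}\le\frac1{20m}.$$

Let $\Phi$ be the sum of the truncated products over all clauses. On $X_1\times X_2$, it is within $1/20$ of the number of falsified clauses.

*Expansion.* Each clause contributes at most $2^{w+D}$ products. Each product is a constant of size at most $4^D$ times at most $w+2D$ factors of the form $u$, $u-1/2$ or $1-u$. Since $w,D=O(\log m)$, expansion writes $\Phi$ as a sum of $m^{O(1)}$ sines and cosines. Their amplitudes are $m^{O(1)}$, and their arguments have the form

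$$2\pi(\zeta_2x_2-\zeta_1x_1),\qquad\zeta_1,\zeta_2\in\tfrac1n\mathbb Z.$$

Adding integers to $\zeta_1$ and $\zeta_2$ changes no value on $X_1\times X_2$. We may thus take $\zeta_1,\zeta_2\in[1,2)$. Every term is then an $m^{O(1)}$-regular function of $x_2-\lambda x_1$, with $\lambda=\zeta_1/\zeta_2\in[1/2,2]$.

Consequently, $E=(p_2-p_1)\Phi$ has the form (2). Since $1\le p_2-p_1\le3$, its minimum on $X$ is at most $3/20$ if the formula is satisfiable, and at least $19/20$ otherwise. Proposition 3.3 distinguishes these cases with

$$M=n\,m^{O(1)}=2^{(1+1/b)\nu/2}\,m^{O(1)}$$

customers. An $O(M^{2-\delta})$ algorithm would handle all branches in time

$$2^{\nu/b}\,2^{(1+1/b)(1-\delta/2)\nu}\,m^{O(1)}\le2^{(1-\delta/4)\nu}m^{O(1)}.\qquad\square$$

### 5.2 Any fixed number of prices

We now store several vertices of a graph in each price. Chinese remainder encodings are a familiar device in reductions, see for example Chen (2020). Their role here is to let one score reveal a selected vertex from each of two prices.

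**Proposition 5.2.** *Fix $J\ge2$ and $t\ge1$. Detecting a $tJ$-clique in a graph on $q$ vertices reduces, in time $\tilde O(q^{t+1})$, to one uncapacitated instance with $J$ prices and $M=O(q^{t+1})$. Hence, under the combinatorial clique hypothesis, no combinatorial algorithm solves the uncapacitated CPP in time $O(M^{J-\delta})$ for any $\delta>0$.*

*Proof.* Label the vertices $0,\dots,q-1$. Assign $t$ of the $tJ$ clique positions to each price. Give each position $u$ its own prime $q_u\in[q,2q]$, which is possible for large $q$. Put $n=(2q)^t$.

Let $X_j$ contain the integers in $[0,n]$ whose residues modulo the $t$ primes of price $j$ are vertices forming a $t$-clique. By the Chinese remainder theorem, every ordered $t$-clique is represented. If $X_j$ is empty, the answer is negative.

Let positions $u$ and $v$ belong to prices $i<j$, respectively. The integer $z=q_ux_j-q_vx_i$ satisfies

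$$z\equiv-q_vx_i\pmod{q_u},\qquad z\equiv q_ux_j\pmod{q_v}.$$

It therefore determines both $x_i\bmod q_u$ and $x_j\bmod q_v$. Set $\chi_{uv}(z)=0$ if these residues are adjacent vertices, and $\chi_{uv}(z)=1$ otherwise. Interpolate linearly between integers. This defines a $2q$-regular function of $x_j-(q_v/q_u)x_i$.

Form $E$ as in (2) from these $O(1)$ functions. Its minimum on $X$ is zero if the graph has a $tJ$-clique, and at least $1$ otherwise. Proposition 3.3 gives the required instance.

For $0<\delta<1$, an $O(M^{J-\delta})$ algorithm now detects $tJ$-cliques in time $O(q^{(t+1)(J-\delta)})$. This exponent is less than $tJ$ once $t\ge J/\delta$. The reduction itself is combinatorial. □

## 6 Three-block algorithm (TBA)

We next show that the uncapacitated problem admits a speed-up which Proposition 4.3 excludes for the capacitated one. In this section, $J\ge3$, and prices and their bounds are integers in $[0,W]$, with $W\ge1$.

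The TBA splits the prices into three blocks and combines them by matrix multiplication, following the approach of Nešetřil & Poljak (1985) and Williams (2005). Two obstacles are specific to pricing. Breakpoints in one block depend on prices in other blocks, and a customer may compare products from all three blocks.

### 6.1 Separating the breakpoints

Put $h=\lceil J/3\rceil$.

**Proposition 6.1.** *The uncapacitated CPP with integer prices reduces to $O(W^{2\log_2(J+1)+2})$ problems of the following form. The products are split into three blocks of size at most $h$. Each block has a list of at most $(M+1)^h$ feasible price vectors, and $F$ is to be maximized over the product of the lists.*

*Proof.* We first adapt the breakpoint argument of Haering et al. (2023). Choose an optimal vector $p$ with the largest sum of prices. If $p_j<p_j^U$, raising $p_j$ by one must lower the revenue. Some customer $k$ then switches from $j$ to an alternative $i$ with $p_i<p_j$. Thus $U_{jk}(p_j)\ge U_{ik}(p_i)>U_{jk}(p_j+1)$, which means that

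$$p_j=\Big\lfloor\frac{U_{ik}(p_i)-c_{jk}}{\beta_{jk}}\Big\rfloor.\tag{5}$$

Call $i$ the parent of $j$. Products at their upper bound receive parent $0$. Since parents in (5) are strictly cheaper, this defines a tree rooted at $0$. We enumerate all $O(1)$ such trees.

Order the products by depth-first preorder, always visiting a child with the largest subtree last. Cut this order into three nonempty blocks of size at most $h$. Let $S$ contain the products with a child in a later block.

Consider one of the two cuts, and let $v$ be the first product after it. A vertex $u$ before the cut with a child after it is an ancestor of $v$. Unless $u$ is the parent of $v$, the child of $u$ leading to $v$ is not its last child. That child's subtree is therefore less than half as large as the subtree of $u$. There are at most $\log_2(J+1)+1$ such vertices $u$, so $|S|\le2\log_2(J+1)+2$.

Enumerate the prices in $S$. Every other product has its parent in $S\cup\{0\}$ or earlier in its own block. Given the parent's price, the product has at most $M+1$ candidate prices: its upper bound and the values (5). Each block can now be listed independently, discarding infeasible vectors. For one tree and one choice of prices in $S$, the product of the lists contains $p$. □

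### 6.2 Separating the customers

We subdivide the lists until each customer's choice depends on only two blocks. Subdividing to eliminate higher-order interactions is the idea behind the algorithms of Overmars & Yap (1991) and Chan (2013) for Klee's measure problem.

Put $r=\lceil M^{1/\sqrt2}\rceil$, and suppose the lists have at most $s$ elements each. For each product $i$, sort its block's list by decreasing $p_i$. Let $\rho_i$ be the position of an element in this order. Cut the order into at most $r$ consecutive *buckets* of size at most $\lceil s/r\rceil$.

For customer $k$, give each element the key $(U_{ik}(p_i),p_i,i,\rho_i)$. Lexicographic comparison of keys reproduces the customer's ranking of different products. For a fixed product, the key increases strictly with $\rho_i$. Each bucket thus spans an interval of keys, and the intervals of one product are disjoint.

Take one product from each block and one bucket of each. This triple is *contested* if, for some customer, its three intervals have a common point.

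**Proposition 6.2.** *At most $3h^3Mr$ triples are contested. Suppose a bucket is fixed for every product and no triple among them is contested. On the corresponding sublists,*

$$F(a,b,c)=F_{12}(a,b)+F_{13}(a,c)+F_{23}(b,c),\tag{6}$$

*where each term is an integer in $[0,MW]$ that can be evaluated in time $O(M)$.*

*Proof.* Fix a customer and three products. If three intervals intersect, their intersection contains one of the at most $3r$ lower endpoints. A point lies in at most one interval of each product, so it determines the triple. Summing over customers and products proves the first claim.

For the second claim, fix a customer and let $\theta$ be the largest lower endpoint of the $J$ selected intervals. A product whose interval lies below $\theta$ is never chosen. Every other interval contains $\theta$. Since no triple is contested, some block has no interval containing $\theta$. Removing this block does not change the customer's payment. Group the customers by the removed block to obtain (6). □

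To use (6), group each list by its buckets for all products in its block. There are at most $r^h$ groups. Divide them into *pieces* of size at most $\lceil s/r^h\rceil$. Each list then has at most $2r^h$ pieces.

**Algorithm 2: Recursive search within the TBA**

```
Function search(three lists of size at most s):
    if s ≤ r^h then evaluate all combinations and return the best
    form the buckets and the pieces
    for each contested triple of buckets do
        call search on these three buckets
    for each triple of pieces involving no contested triple do
        maximize (6) by matrix multiplication
    return the best solution found
```

**Proposition 6.3.** *The TBA solves the uncapacitated CPP with integer prices in $[0,W]$ exactly, in time*

$$O\big(M^{(2\sqrt2/3)J+4}\;W^{2\log_2(J+1)+4}\big).$$

*Proof.* Every combination of list elements is covered by one of the two loops, so the algorithm is exact.

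Put $\alpha=1+\sqrt2$. Since $\alpha>2.376$, matrices of order $z$ can be multiplied with $O(z^\alpha)$ operations (Coppersmith & Winograd, 1990). To maximize (6) on pieces of size at most $z$, replace each entry $f$ of $F_{12}$ and $F_{23}$ by the monomial $y^f$, as in Alon et al. (1997). Entry $(a,c)$ of the matrix product has degree

$$\max_b\big(F_{12}(a,b)+F_{23}(b,c)\big).$$

Add $F_{13}$, select the best pair $(a,c)$, and scan for $b$. This takes time $O((MW)^2z^\alpha)$.

There are $O(r^{3h})$ triples of pieces. Since $Mr\le r^\alpha$, the running time for $s>r^h$ satisfies

$$T(s)\le O\big((MW)^2r^{(3-\alpha)h}s^\alpha\big)+3h^3r^\alpha\,T(\lceil s/r\rceil).$$

The first term also covers sorting and identifying contested triples. It bounds the base case as well, because $s^3\le r^{(3-\alpha)h}s^\alpha$ for $s\le r^h$.

Starting from $s=(M+1)^h$, the recursion has depth $O(1)$. Since $r^\alpha\lceil s/r\rceil^\alpha\le(2s)^\alpha$, the bound on the work grows by only a constant factor per level. Finally,

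$$\frac{3-\alpha}{\sqrt2}+\alpha=2\sqrt2.$$

Each problem of Proposition 6.1 is thus solved in time $O((MW)^2M^{2\sqrt2h})$. The claim follows from $h\le(J+2)/3$. □

For $W=O(M)$, the exponent is at most $0.943J+O(\log J)$. Under the CNF hypothesis, a single capacity constraint raises it to $J$, by Proposition 4.3. This separation is asymptotic: for $W$ of order $M$, our bound falls below $M^J$ only when $J$ is in the hundreds.

## 7 Expected revenue under a general choice model

Simulation is ultimately a means of maximizing expected revenue. Let $f(p)$ be the expected payment of a random customer $(c,\beta)$ in the absence of capacities. The distribution is arbitrary, subject to $\beta_i<0$, and a draw takes constant time. We call $p\in P$ *$\varepsilon$-optimal* if

$$f(p)\ge\sup_Pf-\varepsilon\max_ip_i^U.$$

The standard uniform convergence bound prescribes $O(\varepsilon^{-2})$ draws, on which the BEA takes time $\tilde O(\varepsilon^{-2J})$. We essentially halve this exponent by adapting the recursive sampling method of Matheny & Phillips (2021).

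We use two published facts.

1. *Cuttings* (Matoušek, 1991; Chazelle, 1993). Given a multiset of $z$ hyperplanes, $\mathbb R^J$ can be covered by $O(\rho^J)$ possibly unbounded simplices, each with its interior crossed by at most $z/\rho$ of the hyperplanes. For constant $\rho$, this takes time $O(z)$.
2. *Uniform convergence* (Li et al., 2001). For a class of sets of bounded VC dimension, $z$ independent draws estimate all probabilities to within $O(\sqrt{(1+\log(1/\gamma))/z})$, with probability at least $1-\gamma$.

The customers choosing $i$ at prices $p$ form an intersection of $J$ halfspaces in $(c,\beta)$-space. The second fact therefore applies to demands, and hence to payments, uniformly in $p$.

**Proposition 7.1.** *For fixed $J\ge2$ and $\delta>0$, an $\varepsilon$-optimal price vector can be found with probability at least $9/10$ in time $O(\varepsilon^{-J-\delta})$.*

*Proof.* Normalize $\max_ip_i^U=1$. Fix a large integer $\rho$, and put $D=\lceil\log_\rho(8/\varepsilon)\rceil$. Let $\mu$ be a sufficiently large constant integer multiple of $D^3$.

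We build a search tree. A node at depth $d$ has a convex region, a linear function $\ell$, and a multiset $T$ of $\mu\rho^{2(D-d)}$ customers. It estimates $f$ on its region by

$$\hat f(p)=\ell(p)+\rho^{-d}\cdot(\text{mean payment of }T\text{ at }p).$$

The roots are the $O(1)$ regions of $P$ given by the signs of all $p_i-p_j$. Each has $\ell=0$ and a sample from the model.

At a node of depth $d<D$, take a cutting of the utility-tie hyperplanes of $T$, with parameter $\rho\binom{J+1}2$. Intersect the node's region with every relatively open face of every simplex. This creates at most $C\rho^J$ children, where $C\ge1$ depends only on $J$.

A hyperplane that does not cross a simplex has constant sign on each relatively open face. In each child, we can therefore choose $T'\subset T$ of size $|T|/\rho$ such that all customers outside $T'$ have a constant choice. Add their weighted payments to $\ell$. Then draw the child's $|T|/\rho^2$ customers from $T'$ with replacement.

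There are $2^{O(D)}$ nodes. Apply uniform convergence to each sample, conditionally on the earlier ones, and take a union bound. With probability at least $9/10$, every sampling step at every depth $d$ introduces a uniform error of at most

$$\rho^{-d}\,O\Big(\sqrt{D\big/\big(\mu\rho^{2(D-d)}\big)}\Big)\le\frac{\rho^{-D}}{D+1}.$$

At depth $D$, the remaining customers contribute at most $\rho^{-D}$. Hence $|f-\ell|\le2\rho^{-D}\le\varepsilon/4$ on every leaf.

A leaf has $O(D)$ linear constraints, some of them strict. Linear programming in fixed dimension tests whether it is empty, and otherwise finds a point in it that maximizes $\ell$ to within $\varepsilon/4$. The point with the largest value of $\ell$ is $\varepsilon$-optimal.

Since $J\ge2$, the total time is at most

$$D^{O(1)}\sum_{d=0}^D(C\rho^J)^d\rho^{2(D-d)}\le D^{O(1)}C^D\rho^{JD}.$$

Choosing $\rho$ with $\log_\rho C<\delta$ completes the proof. □

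**Proposition 7.2.** *Consider finding $\varepsilon$-optimal prices for an explicitly given mixture of $O(1/\varepsilon)$ logit models, and let $\delta>0$. Under the CNF hypothesis, this is impossible in time $O(\varepsilon^{-2+\delta})$ for $J=2$. Under the combinatorial clique hypothesis, no combinatorial algorithm achieves time $O(\varepsilon^{-J+\delta})$, for any $J\ge2$.*

*Proof.* Use the logit version of Proposition 3.3 in the reductions of Section 5. The $M$ customers form an equally weighted mixture, with $f=F/M$. Set $\varepsilon=1/(10(2J+1)M)$.

An $\varepsilon$-optimal vector has $F(p)\ge\max F-1/10$. Since $A\ge1$, the value $(K-F(p))/A$ is then at most $7/20$ on positive instances. On negative instances, it is at least $17/20$ for every $p\in P$. The logit formula evaluates it to sufficient accuracy in time $\tilde O(M)$.

Thus an $O(\varepsilon^{-J+\delta})$ algorithm can replace the $O(M^{J-\delta})$ algorithm in the proofs of Propositions 5.1 and 5.2. □

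## 8 Conclusions

Under the CNF hypothesis, the worst-case exponent of capacitated choice-based pricing is exactly the number of prices, and the exponent of the BEA cannot be improved for two prices. Under the combinatorial clique hypothesis, no combinatorial method improves it for any larger fixed number of prices either. Without capacities and with polynomially bounded integer prices, matrix multiplication lowers the exponent by a constant fraction for large $J$. For uncapacitated expected revenue, the exponent of $1/\varepsilon$ is $J$, subject to the same qualifications as for the BEA.

These lower bounds use specially constructed populations, and the capacitated one also coordinates the customers within each scenario. They do not rule out faster methods for independent draws from a fixed smooth model. We have not tested the algorithms numerically.

The exponent of the uncapacitated problem for $J\ge3$ and unrestricted algorithms remains undetermined. It is also open whether the bounds of Section 5 persist when every customer has a single price coefficient, and whether Proposition 4.3 holds with only one scenario.
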